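# Capability-Gated Discovery Is PSPACE-Hard to Approximate, With or Without the Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

A discovery system with $N$ possible actions can answer its question by performing all of them. Planning is meant to do better. Hassoon and Dredze showed that bounded-horizon planners can fail when measurements are gated by capabilities, and identified uncertain capability graphs as a main obstacle to deployment. We show that on such graphs the failure extends to every efficient planner. For each $\delta>0$, it is PSPACE-hard to distinguish instances solvable with $N^\delta$ actions from instances that need $(1-\delta)N$. This holds with unit costs, at most two prerequisites per action, and a one-bit query. Unless the polynomial hierarchy collapses, neither an exact deterministic-planning oracle nor unlimited training of a polynomial-size policy guarantees a constant-fraction saving over exhaustive construction. The proof makes a capability graph verify an interactive proof whose challenges are outcomes of uncertain builds. We then show that gates can be replaced by nuisance parameters with an arbitrarily small relative change in optimal cost. The same hardness gap follows for classical sequential experimental design, even with noiseless experiments and a tractable posterior.

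## 1 Introduction

A system that automates discovery must choose what to build as well as what to measure. Hassoon and Dredze (2026) model this choice as a shortest-path problem in belief space, where constructive actions unlock later experiments. They show that a long construction chain defeats information-based selection with a fixed horizon. Their planner, CG-Plan, handles such chains by determinizing the problem and pricing the missing capabilities with a relaxed plan.

That lower bound leaves room for optimism. It excludes one family of scoring rules, so a better heuristic, a deeper search or a learned policy might work in general. The question is most pressing in a setting that their paper leaves open: the agent does not know in advance which capability a construction will deliver.

Standard hardness proofs for planning under uncertainty do not answer it. They force the agent to commit to a move before it sees nature's reply. Capabilities, however, are never lost. An agent can see the reply, return to an earlier choice, and take the other branch too. To show that exhaustive construction is essentially the best guarantee, a reduction must withstand an agent that performs 99% of all actions in an adaptive order.

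We give such a reduction.

**Contributions.**

1. **An optimal hardness gap (§3–4).** Distinguishing cost $N^\delta$ from cost $(1-\delta)N$ is PSPACE-hard (Theorem 1). The optimum is computable in polynomial space, and cost $N$ is always achievable.
2. **A limit on heuristics and learned policies (§4.3).** The obstruction survives an oracle for optimal deterministic planning. It also applies to polynomial-size policies tailored to the instance with unlimited computation (Corollary 1).
3. **Gate elimination (§5.1).** Every gated instance in our model reduces to an ungated one with almost the same optimal cost (Theorem 2).
4. **Hardness of classical sequential design (§5.2).** The gap of Theorem 1 holds with no constructive actions, even when exact Bayesian inference is easy (Theorem 3).

**Scope of the claims.** These are worst-case results on constructed instances, and we report no experiments. Theorem 1 uses uncertain build effects, which extend the formal model of Hassoon and Dredze. Theorem 3 lies in their special case with no constructive edges. Neither conflicts with their positive results for known chains.

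## 2 Problem setting

The hidden system $M^*$ is a uniformly random bit string, fixed for the episode. We call a value of $M^*$ a *world*. One of its bits is the query $q$. For a fixed $\varepsilon\in(0,1/2)$, the goal set $G$ consists of histories whose posterior assigns probability at least $1-\varepsilon$ to one value of $q$. Every action costs 1. Policies may be adaptive and randomized, and $\mathrm{OPT}$ is the least expected cost of reaching $G$.

**Gated instances.** The agent starts with no capabilities and keeps all those it acquires. An action $e$ is available when the agent holds its known prerequisite set $\mathrm{req}(e)$, which has size at most two. There are three kinds of action.

- A **build** grants one specified capability.
- A **trial** $e$ grants one of two specified capabilities, according to its own hidden bit $\xi_e$. The agent observes $\xi_e$.
- The single **precision probe** returns $q$.

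The bits $\xi_e$ and $q$ are distinct coordinates of $M^*$. Thus $G$ is reached exactly when the probe is executed. We require that the probe can be unlocked in every world.

**Ungated instances.** All experiments are available from the start. Each returns a deterministic function of $M^*$, given by a Boolean circuit, and together they determine $q$. The posterior is *tractable* if, after any history, we can compute the posterior of $q$ in polynomial time and sample exactly from the posterior of $M^*$ in expected polynomial time.

In both models $N$ is the number of actions. Repetition is useless, so performing available actions once each reaches $G$ at cost at most $N$. The Bellman recursion has depth at most $N$, so $\mathrm{OPT}$ is computable in polynomial space.

**Definition 1 (Gap problem).** Fix $\delta\in(0,1/2)$. The $(a,b)$-gap problem is to distinguish the following cases.

- **Yes:** some policy reaches $G$ at cost at most $a$ in every world.
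- **No:** every policy has probability at most $\delta$ of reaching $G$ at cost at most $b$.

In the No case, $\mathrm{OPT}\ge(1-\delta)b$.

## 3 Discovery as an interactive proof

We use two published results.

**Fact 1 (Lund et al., 1992; Shamir, 1992).** Every language $L\in\mathrm{PSPACE}$ has the following kind of protocol on inputs $x$ of length $n$. There are $R=\mathrm{poly}(n)$ rounds, with message length $n\le m\le\mathrm{poly}(n)$. In round $j$ the prover sends $a_j\in\{0,1\}^m$ and receives a uniform challenge $r_j\in\{0,1\}^m$. A polynomial-time predicate $V$ then judges the transcript $a_1r_1\cdots a_Rr_R$. If $x\in L$, some prover is accepted for all challenges. If $x\notin L$, every prover is accepted with probability less than $2^{-nR}$.

The stated error comes from repeating the usual public-coin protocol $nR+1$ times in parallel. By backward induction, the optimal acceptance probabilities of the copies multiply.

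**Fact 2 (Guruswami, Umans and Vadhan, 2009).** There is an absolute constant $c_0$ with the following property. Let $\eta\in(0,1/2]$, and let $P\ge2$ be a power of two with $2\log_2P\le\lambda$. There is a map $\Gamma$ from $\{0,1\}^\lambda$ to nonempty subsets of $[P]$, computable in time $\mathrm{poly}(\lambda,1/\eta)$, such that

- $|\Gamma(u)|\le(\lambda/\eta)^{c_0}$ for every $u$;
- every $X\subseteq[P]$ with $|X|\le(1-\eta)P$ contains $\Gamma(u)$ for fewer than $P^2$ strings $u$.

To obtain this form, take their explicit extractor with min-entropy $2\log_2P$, output length $\log_2P$, error $\eta/2$ and seed length $O(\log(\lambda/\eta))$. Let $\Gamma(u)$ be the set of outputs on $u$ over all seeds. If $P^2$ strings had $\Gamma(u)\subseteq X$, the uniform distribution on them would violate the extractor property.

**Parameters.** Fix a PSPACE-complete language $L$ and a constant $\delta$. All estimates assume that $n=|x|$ is sufficiently large. Set

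$$\ell=2Rm,\qquad \eta=1/n,\qquad d=\ell\,\big((\ell+1)n\big)^{c_0},$$

and let $P$ be the least power of two with $P\ge d^{2/\delta}$. Encode strings of length at most $\ell$ injectively in $\{0,1\}^{\ell+1}$, and apply Fact 2 to these encodings.

**Ports and certificates.** There are $P$ *ports*. Port $i$ holds an independent uniform string $\xi_i\in\{0,1\}^m$, which is revealed when the port is opened. Define

$$H(u)=\bigoplus_{i\in\Gamma(u)}\xi_i.$$

A set $X$ of open ports *covers* $u$ if $\Gamma(u)\subseteq X$. A *certificate* for $X$ is a transcript $w=a_1r_1\cdots a_Rr_R$ such that

1. $X$ covers every nonempty prefix of $w$;
2. $r_j=H(a_1r_1\cdots a_j)$ for every $j$;
3. $V$ accepts $w$.

The challenges are thus a hash of the preceding transcript, as in the Fiat–Shamir transformation. Revising a move changes the string to be hashed, and an agent that leaves $\eta P$ ports closed can cover only polynomially many strings.

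**Lemma 1 (Certificates).** If $x\in L$, an adaptive strategy opens at most $d$ ports and always obtains a set with a certificate. If $x\notin L$, any adaptive strategy that opens at most $(1-\eta)P$ ports obtains such a set with probability at most $P^22^{-n}$.

## 4 The hardness of gated discovery

### 4.1 Checking certificates with prerequisites

Prerequisites express only monotone conditions. We therefore need a monotone circuit that detects a certificate without being told which one to check.

For a string $u$, let $\langle u\rangle$ be the vector with $\langle u\rangle_{j,b}=1$ exactly when $u_j=b$. Monotone circuits have fan-in two and may use constants.

**Lemma 2 (Monotone search).** Let $T_1,\dots,T_\ell$ be monotone circuits of size at most $\sigma$, where $T_t$ takes $2t$ bits and a common input $\zeta$. Let $\Lambda_0$ contain only the empty string, and put

$$\Lambda_t=\{u\in\{0,1\}^t:\ u_1\cdots u_{t-1}\in\Lambda_{t-1},\ T_t(\langle u\rangle;\zeta)=1\}.$$

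For any $K\ge1$, one can construct in time $\mathrm{poly}(\sigma,\ell,K)$ a monotone circuit that accepts $\zeta$ whenever $\Lambda_\ell\ne\emptyset$. It rejects $\zeta$ whenever $\Lambda_\ell=\emptyset$ and $|\Lambda_t|\le K$ for all $t<\ell$.

*Proof sketch (all full proofs appear in Appendix A).* Represent the surviving strings by short fingerprints. Collisions can create false positives but never false negatives. Taking a conjunction over all fingerprint functions at each step removes the false positives, because one function is injective on the survivors.

We apply this to inputs $y_i$, meaning "port $i$ is open", and $z_{i,\beta,b}$, meaning "bit $\beta$ of $\xi_i$ was observed to be $b$". Write $X=\{i:y_i=1\}$. Call $z$ *truthful* if $z_{i,\beta,b}=1$ implies $\xi_{i,\beta}=b$.

**Lemma 3 (Checker).** One can construct in time $\mathrm{poly}(n,P)$, with exponent independent of $\delta$, a monotone circuit $C(y,z)$ satisfying the following for all $\xi$ and all truthful $z$.

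- (a) If $X$ has a certificate and $z$ records every bit of every port in $X$, then $C=1$.
- (b) If $C=1$ and $|X|\le(1-\eta)P$, then $X$ has a certificate.
- (c) If $X=[P]$, then $C=1$.

### 4.2 The instance family and the theorem

Make each wire of $C$ a capability. An AND gate becomes one build with two prerequisites. An OR gate becomes two builds with one prerequisite each. The constant 1 becomes a build with no prerequisite, and no action grants the constant 0. For each $(i,\beta)$, add a trial that requires $y_i$ and grants $z_{i,\beta,\xi_{i,\beta}}$.

Call the result a *gadget*, and let $S$ be its number of actions. Then $S\le P^c$ for a constant $c$ independent of $\delta$. Put $k=\lceil(4c+6)/\delta\rceil$.

The instance $I(x)$ is arranged on the complete $P$-ary tree of depth $k$. Each node $v$ has a capability $\mathrm{done}(v)$.

- A **leaf** owns a chain of $S$ builds ending in $\mathrm{done}(v)$.
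- An **internal node** owns a gadget with fresh hidden bits. Its input $y_i$ is the done capability of its $i$th child, and its output is $\mathrm{done}(v)$.
- The **root** also owns the precision probe, which requires $\mathrm{done}(\mathrm{root})$.

By Lemma 3(c), the probe can be unlocked in every world. The construction takes polynomial time, and

$$SP^k\le N\le(1+3/P)\,SP^k. \tag{1}$$

For use in §5, we analyze runs that may break the rules. A *run* chooses actions using earlier outcomes and private randomness. It may *force* an action, meaning execute it for the first time without holding its prerequisites. A node is *broken* once one of its own actions is forced. A leaf is *paid* if it is done and unbroken. It is *bypassed* if it or one of its ancestors is broken.

**Lemma 4 (No shortcut).** Let $x\notin L$. For every run, the following holds except with probability at most $P^{k+2}2^{-n}$: once the probe has been executed, at least $(1-\eta)^kP^k$ leaves are paid or bypassed.

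**Theorem 1 (Optimal hardness gap).** For every $\delta\in(0,1/2)$, the $\big(N^\delta,(1-\delta)N\big)$-gap problem for gated instances is PSPACE-hard.

*Proof sketch.* If $x\in L$, the agent needs only $d$ children of each node it completes. If $x\notin L$, it needs almost all of them. The leaves own almost all actions, and the depth of the tree makes the cost of the checker negligible.

### 4.3 Heuristics and learned policies

**Corollary 1.** Fix $\delta\in(0,1/2)$, and consider gated instances with $\mathrm{OPT}\le N^\delta$.

- (i) If a randomized planner, using polynomial time per decision and an oracle $\mathcal O$, has expected cost at most $(1-\delta)N$ on all of them, then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathcal O}$.
- (ii) If there is a polynomial bounding, for each such instance, the circuit size of some policy with expected cost at most $(1-\delta)N$, then $\mathrm{PSPACE}=\mathrm{MA}$.

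An NP oracle computes the exact capability cost $h_{\mathrm{cap}}$ on any known deterministic graph. It also finds an optimal plan in any sampled world. Part (i) therefore covers determinize-and-replan methods with perfect relaxed plans, and it covers sampled search. Success by such a method would collapse the polynomial hierarchy.

Part (ii) concerns policies trained offline, as in amortized experimental design (Foster et al., 2021). It places no limit on training time, and its conclusion also collapses the hierarchy. No such statement holds for known deterministic graphs, where an optimal plan is itself a small policy.

## 5 Removing the gates

### 5.1 Prerequisites as nuisance parameters

Give each action $e$ of a gated instance a modulus $Q_e\ge2$ that is a power of two. For each $g\in\mathrm{req}(e)$, add to $M^*$ an independent uniform *share* $\kappa_{e,g}\in\mathbb Z_{Q_e}$. The *password* of $e$ is

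$$\kappa_e=\sum_{g\in\mathrm{req}(e)}\kappa_{e,g}\pmod{Q_e}.$$

The *ring* of a capability $g$ lists the shares $\kappa_{e,g}$ of all actions that require $g$.

The *password instance* has an always-available experiment $(e,\pi)$ for each $e$ and each $\pi\in\mathbb Z_{Q_e}$. It returns $\bot$ if $\pi\ne\kappa_e$. Otherwise it returns the outcome of $e$ and the ring of the capability that $e$ grants. We regard a correct guess as executing $e$. Each policy then induces a run on the gated instance, with the shares as private randomness.

**Lemma 5 (Passwords).** The password instance has a tractable posterior, and reaches $G$ exactly when the probe is executed. It can simulate every gated policy at the same cost. Every policy for it satisfies

$$\sum_e Q_e\Pr[e\text{ is forced}]\le4\,\mathbb E[\text{cost}].$$

**Theorem 2 (Gate elimination).** Given a gated instance with $N$ actions and $\theta\in(0,1)$, one can construct in time $\mathrm{poly}(N,1/\theta)$ an ungated instance with tractable posterior whose optimum satisfies

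$$\mathrm{OPT}'\le\mathrm{OPT}\le(1+\theta)\,\mathrm{OPT}'.$$

Hassoon and Dredze present reachability as an axis of difficulty separate from curvature and information order. Their comparison is with guarantees that assume structure such as submodularity, and those guarantees do fail under gating. Theorem 2 shows that the separation depends on such assumptions. With unrestricted nuisance parameters, a fixed menu of experiments can simulate the gates.

### 5.2 Classical sequential design

Gate elimination increases the number of actions polynomially, which weakens the gap as a function of $N$. The loss can be recovered.

**Theorem 3 (Hardness without gates).** Fix $\delta\in(0,1/2)$. The following problems are PSPACE-hard for ungated instances with tractable posterior and description length $\mathrm{poly}(N)$.

- (a) The $\big(N^\delta,(1-\delta)N\big)$-gap problem.
- (b) The $\big(N^\delta,N^{1-\delta}\big)$-gap problem, even when each experiment has at most five outcomes and depends on $O(\log N)$ hidden bits.

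Corollary 1 also holds for the instances in (a).

*Proof sketch.* For (a), distribute secret shares of the experimental outcomes among a smaller set of new experiments, using Fact 2. For (b), use shorter passwords deeper in the tree, where a forced action saves less work.

## 6 Related work

**Planning under uncertainty.** PSPACE-hardness of sequential stochastic decisions goes back to Papadimitriou (1985) and Papadimitriou and Tsitsiklis (1987). Condon et al. (1997) use interactive proofs to obtain hardness of approximation, and Lusena et al. (2001) prove inapproximability for POMDPs. Our setting has no irreversible mistakes, and our No case allows the agent to perform nearly every action.

**Adaptive information acquisition.** The closest lower bound we know is that of Golovin and Krause (2011, §12). They exclude ratio $N^{1-\delta}$ for general adaptive stochastic optimization unless the polynomial hierarchy collapses. Their construction combines secret sharing with a permanent computation. Theorem 3 gives PSPACE-hardness of the optimal value, for a one-bit query with easy inference. Krause and Guestrin (2009) prove $\mathrm{NP}^{\mathrm{PP}}$-hardness of value-of-information optimization in graphical models. Positive results such as Gupta et al. (2017) and Gan et al. (2021) take an explicit list of hypotheses. Our priors have exponentially many.

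**Known prerequisites.** Szyfelbein and Dereniowski (2026) study decision trees with listed hypotheses and a known precedence order on $N$ tests. They obtain ratio $\widetilde O(\sqrt N)$, and hardness $N^{1/12-\delta}$ under a planted dense subgraph conjecture. Deterministic AND/OR construction contains Minimum Monotone Satisfying Assignment (Alekhnovich et al., 2001; Dinur and Safra, 2004; Chlamtáč et al., 2023; Guruswami et al., 2026). These problems lie in NP, whereas Corollary 1 holds with an NP oracle.

**Sources of the techniques.** Hashing a transcript is due to Fiat and Shamir (1986). Lemma 1 adapts the ideas of state-restoration and round-by-round soundness (Ben-Sasson et al., 2016; Canetti et al., 2019). Forming a hash by summing table entries along an expander follows Siegel (2004). Dispersers were used to create approximation gaps by Umans (1999). The conjunction over hash functions in Lemma 2 is a device of Marx (2013), which we iterate using fingerprints in the style of Karp and Rabin (1987). Splitting a secret across the inputs of an AND gate is standard (Benaloh and Leichter, 1988).

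## 7 Discussion: scope and limitations

**What a positive theorem needs.** A general guarantee for a discovery planner must restrict the problem. Bounded prerequisite sets, independent uncertainty and exact relaxed plans do not suffice for gated instances. Removing all gates and making inference exact does not suffice either.

**Features of the construction.** The reductions have large polynomial overhead. The graphs are deep, and they use both conjunctive prerequisites and alternative routes to a capability. A trial's outcome is fixed for the episode. The experiments in Theorem 3(a) have polynomially long outcomes; part (b) removes this feature at the price of a slightly smaller gap.

**Open directions.** We do not know whether a comparable gap holds at constant depth, or with one prerequisite per action. Trials that give a fresh random outcome on every attempt also require a different argument.

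## Appendix A: Full proofs

### A.1 Proof of Lemma 1

Suppose $x\in L$. Follow the honest prover. After choosing $a_j$, open $\Gamma(a_1r_1\cdots a_j)$ and use the resulting hash value as $r_j$. At the end, open $\Gamma(u)$ for every remaining nonempty prefix $u$. The prover is accepted for all challenges, so this gives a certificate. There are $\ell$ prefixes, so at most $d$ ports are opened.

Suppose $x\notin L$. Let $\mathrm{val}(u)$ be the optimal acceptance probability in the original protocol after partial transcript $u$. If $u$ ends with a complete prover message, call $r$ *lucky for $u$* when

$$\mathrm{val}(ur)>2^n\,\mathrm{val}(u).$$

Since $\mathrm{val}(u)$ is the average of $\mathrm{val}(ur)$, at most a $2^{-n}$ fraction of challenges are lucky for $u$. This set of challenges does not depend on $\xi$. Prover messages cannot increase the value, and the initial value is below $2^{-nR}$. Hence every accepted transcript contains a lucky challenge.

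Consider a step that opens a new port $i$. Condition on the past and on the choice of $i$. This determines the set $U$ of strings that become covered at this step. Each $u\in U$ has $i\in\Gamma(u)$, and all its other ports are already open. Thus $H(u)$ is conditionally uniform. The conditional expected number of $u\in U$ with $H(u)$ lucky for $u$ is at most $2^{-n}|U|$.

The sets $U$ are disjoint, and Fact 2 bounds their total size by $P^2$. So with probability at least $1-P^22^{-n}$, no covered string has a lucky hash. In that case no certificate exists. ∎

### A.2 Proof of Lemma 2

Every Boolean circuit $f$ has a monotone *dual-rail* version $\hat f$ of proportional size with $\hat f(\langle u\rangle)=f(u)$. To construct it, write $f$ with AND and NOT gates and replace each wire $g$ by a pair $g^0,g^1$. A NOT gate swaps the pair. For $g=g_1\wedge g_2$, put

$$g^1=g_1^1\wedge g_2^1,\qquad g^0=g_1^0\vee g_2^0.$$

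Choose a prime $p$ with $K^2\ell<p\le2K^2\ell$. For $s\in\mathbb F_p$, define $\phi_s(u)=\sum_ju_js^{j-1}$. Two distinct strings of the same length, at most $\ell$, collide for fewer than $\ell$ values of $s$. Therefore any $K$ strings of that length are separated by some $\phi_s$.

We construct wires $A_t(s,a,j,b)$ for $s,a\in\mathbb F_p$, $j\le t$ and $b\in\{0,1\}$. Their intended meaning is

$$\exists u\in\Lambda_t:\quad \phi_s(u)=a\ \text{ and }\ u_j=b. \tag{2}$$

We prove by induction that:

- (I) statement (2) always implies that the wire is 1;
- (II) the converse holds if $|\Lambda_{t'}|\le K$ for all $t'<t$.

For $t=1$, set $A_1(s,a,1,b)=[a=b]\wedge T_1(\langle b\rangle;\zeta)$. Both claims hold.

Let $t\ge2$. For $s',a'\in\mathbb F_p$ and $\gamma\in\{0,1\}$, define a vector $v=v(s',a',\gamma)$ of $2t$ wires by

$$v_{i,\beta}=A_{t-1}(s',a',i,\beta)\quad(i<t),\qquad v_{t,\beta}=[\beta=\gamma].$$

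Let $f_{s,a,j,b}(u)$ test whether $\phi_s(u)=a$ and $u_j=b$. Define

$$A_t(s,a,j,b)=\bigwedge_{s'}\ \bigvee_{a',\gamma}\Big((v_{1,0}\vee v_{1,1})\wedge T_t(v;\zeta)\wedge\hat f_{s,a,j,b}(v)\Big).$$

For (I), let $u=u'\gamma$ witness (2). For each $s'$, choose $a'=\phi_{s'}(u')$. By induction, $v\ge\langle u\rangle$ coordinatewise. Monotonicity makes the corresponding term true.

For (II), suppose the wire is 1. Choose $s'$ with $\phi_{s'}$ injective on $\Lambda_{t-1}$, and take a true term $(a',\gamma)$ for this $s'$. Its first factor and the inductive claim (II) give $u'\in\Lambda_{t-1}$ with $\phi_{s'}(u')=a'$. This string is unique. Claims (I) and (II) at level $t-1$ then give $v=\langle u'\gamma\rangle$ exactly. The second factor puts $u'\gamma$ in $\Lambda_t$, and the third shows that it witnesses (2).

The output is $\bigvee_{a,b}A_\ell(0,a,1,b)$. There are $O(\ell^2p^2)$ wires $A_t$, each defined by $O(p^2)$ terms of polynomial size. ∎

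### A.3 Proof of Lemma 3

For each length $t$ and port $i$, let $g_{t,i}(u)$ test whether $i\notin\Gamma(u)$. This test has a circuit of size $\mathrm{poly}(n)$. The monotone circuit

$$B_t(v;y)=\bigwedge_{i\in[P]}\big(\hat g_{t,i}(v)\vee y_i\big)$$

accepts $v=\langle u\rangle$ exactly when $X$ covers $u$.

Let $F(w,\xi)$ be a Boolean circuit checking conditions 2 and 3 of a certificate. Have it compute bit $\beta$ of each required hash as

$$\bigoplus_{i\in[P]}\big([i\in\Gamma(u)]\wedge\xi_{i,\beta}\big), \tag{3}$$

where $u$ is the relevant prefix of $w$. It reads $\xi$ in no other way. Feed $z$ into the rails of $\hat F$ that represent $\xi$.

If $z$ is truthful, then $z\le\langle\xi\rangle$. So $\hat F(\langle w\rangle,z)=1$ implies $F(w,\xi)=1$.

Conversely, suppose $z$ is truthful and records all ports selected in (3). Then each AND gate displayed in (3) has the correct pair of rails. For a selected port this is immediate. For an unselected port, the selector is 0, which fixes both output rails regardless of $z$. All later gates are then correct, so $\hat F(\langle w\rangle,z)=F(w,\xi)$.

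Apply Lemma 2 with $K=P^2$, with $T_t=B_t$ for $t<\ell$, and with $T_\ell=B_\ell\wedge\hat F$. Let $C$ be the OR of the resulting circuit and $\bigwedge_iy_i$.

Part (c) is immediate. In (a), the certificate belongs to $\Lambda_\ell$. In (b), the conjunction $\bigwedge_iy_i$ is false. Every string in $\Lambda_t$, for $t\ge1$, is covered, so $|\Lambda_t|<P^2$ by Fact 2. Lemma 2 then supplies a string in $\Lambda_\ell$, and that string is a certificate. All sizes are fixed polynomials in $n$ and $P$. ∎

### A.4 Proof of Lemma 4

Call an internal node *cheap* if at some time it is done and unbroken while at most $(1-\eta)P$ of its children are done.

Fix an internal node $v$. Condition on the run's private randomness and on all hidden bits outside the gadget of $v$. Turn the run into a port-opening strategy as follows. Open port $i$ when the $i$th child of $v$ first becomes done. Stop just before $v$ becomes broken or the number of open ports would exceed $(1-\eta)P$. Until then, every trial executed at $v$ concerns an open port, so the strategy can simulate the run.

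While $v$ is unbroken, each gate capability held at $v$ is true in $C$ evaluated on the held inputs. This follows by induction on time and monotonicity. If $v$ is cheap, Lemma 3(b) therefore gives a certificate for the open ports. By Lemma 1, this has probability at most $P^22^{-n}$.

There are fewer than $P^k$ internal nodes. Outside an event of probability $P^{k+2}2^{-n}$, none is cheap.

Assume that none is cheap. We claim that a node of height $h$ that is done or broken has at least $((1-\eta)P)^h$ paid or bypassed leaves below it, counting itself if $h=0$. If it is broken, all its leaves are bypassed. If it is a done, unbroken leaf, it is paid. Otherwise more than $(1-\eta)P$ of its children are done, and induction applies.

Once the probe is executed, the root is done or broken. The lemma follows. ∎

### A.5 Proof of Theorem 1

Let $x\in L$. To complete an internal node, follow the strategy of Lemma 1. Open a port by completing the corresponding child and performing its $m$ trials. When a certificate exists, Lemma 3(a) lets the agent build the output.

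The worst-case cost $J_h$ at height $h$ satisfies $J_0=S$ and $J_h\le S+dJ_{h-1}$. Including the probe, the total is at most

$$3Sd^k\le P^{c+1+k\delta/2}\le P^{k\delta}\le N^\delta. \tag{4}$$

Let $x\notin L$. A policy forces no action, so no leaf is bypassed. Each paid leaf costs $S$. By Lemma 4 and (1), except with probability $P^{k+2}2^{-n}$, reaching $G$ costs at least

$$(1-1/n)^kSP^k\ge\frac{1-k/n}{1+3/P}\,N>(1-\delta)N.$$

The exceptional probability is below $\delta$ for large $n$, since $k$ is constant and $P$ is polynomial in $n$. The finitely many shorter inputs can be mapped to fixed Yes and No instances. ∎

### A.6 Proof of Corollary 1

Apply Theorem 1 with $\delta/3$. On a Yes instance, Markov's inequality shows that a policy of expected cost at most $(1-\delta)N$ finishes within $(1-\delta/3)N$ steps with probability at least

$$1-\frac{1-\delta}{1-\delta/3}\ge\frac{2\delta}{3}.$$

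On a No instance, every policy does so with probability at most $\delta/3$.

These cases can be distinguished by $O(\delta^{-2})$ simulations on independently sampled worlds. Count an illegal action or a violation of the time bound as a failed simulation.

For (i), simulate the planner using its oracle. For (ii), Merlin sends a policy circuit and Arthur simulates it. This gives $\mathrm{PSPACE}\subseteq\mathrm{MA}$, and the reverse inclusion is standard. ∎

### A.7 Proofs of Lemma 5 and Theorem 2

*Lemma 5.* Group the hidden variables by action. The group of $e$ consists of its shares and its outcome bit, if it has one.

Every observation is a conjunction of constraints on single groups. Each constraint excludes or fixes a password, fixes an outcome bit, or fixes a share. The posterior is therefore a product of uniform distributions, each on at most $2Q_e^2$ assignments. It is tractable. No constraint involves $q$ until the probe is executed.

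An agent holding all prerequisites of $e$ has seen all shares of $e$ and knows its password. This gives the simulation of gated policies.

Suppose $e$ has not been executed and lacks a prerequisite. Then one share of $e$ has not been revealed. By the product form, $\kappa_e$ is uniform on the values not yet guessed for $e$.

Let $n_e$ count experiments of the form $(e,\cdot)$. Each of the first $Q_e/2$ of them forces $e$ with conditional probability at most $2/Q_e$. Hence

$$\Pr[e\text{ is forced}]\le\frac{2\,\mathbb E n_e}{Q_e}+\Pr[n_e>Q_e/2]\le\frac{4\,\mathbb E n_e}{Q_e}.$$

Multiply by $Q_e$ and sum over $e$. ∎

*Theorem 2.* Use a common modulus $Q$, the least power of two that is at least $4N/\theta$. Lemma 5 gives $\mathrm{OPT}'\le\mathrm{OPT}$.

Conversely, a gated agent can sample the shares itself and simulate an optimal password policy. It performs an action when its password is first guessed correctly. If that would force the action, it switches to exhaustive construction, at additional cost at most $N$. The switch has probability at most $4\,\mathrm{OPT}'/Q$. Thus

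$$\mathrm{OPT}\le(1+4N/Q)\,\mathrm{OPT}'\le(1+\theta)\,\mathrm{OPT}'.\qquad∎$$

### A.8 Proof of Theorem 3

*Part (a).* Start from Theorem 1 with parameter $\delta/4$, and let $N_0$ be the number of actions. Form the password instance with a common modulus $Q\in[N_0^2,2N_0^2)$.

In the Yes case, $N_0^{\delta/4}$ experiments suffice. In the No case, consider a policy limited to $N_0/2$ experiments. It forces an action with probability at most $2/N_0$. It reaches $G$ without forcing with probability at most $\delta/4$, since a gated agent can simulate such a run. Its total success probability is at most $\delta$.

Let $N$ be the largest power of two with $N^2\le N_0/2$. Label the password experiments by strings of a common length $O(\log N_0)$, at least $2\log_2N$. Fact 2, with $N$ ports and $\eta=\delta$, assigns each experiment $f$ a set $\Gamma'(f)\subseteq[N]$ of size $\mathrm{polylog}(N_0)$.

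Encode all outcomes as strings of one length. Split the outcome of $f$ into $|\Gamma'(f)|$ pieces whose XOR is that outcome, with one piece for each $i\in\Gamma'(f)$. All but one piece are fresh uniform hidden strings. Every proper subset of the pieces is then uniform and independent of the old hidden variables and of the pieces of other experiments.

The new instance has $N$ experiments. Experiment $i$ returns every piece assigned to $i$.

Observing a set $X$ of new experiments reveals exactly the outcomes of those $f$ with $\Gamma'(f)\subseteq X$. The posterior on the old variables is the password posterior given those outcomes. Given the old variables, the unseen pieces are uniform subject to their XOR constraints. So the new posterior is tractable.

In the Yes case the cost is at most $N_0^{\delta/4}\,\mathrm{polylog}(N_0)\le N^\delta$, because $N>\sqrt{N_0/8}$.

In the No case, take a new policy limited to $(1-\delta)N$ experiments. Simulate it in the password instance. Supply a uniform string for each requested piece unless it is the last unseen piece of some $f$. In that event perform $f$ and supply the string that gives the correct XOR. The simulation is exact. By Fact 2 it performs fewer than $N^2\le N_0/2$ experiments, so it succeeds with probability at most $\delta$.

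The simulation argument of A.6 applies unchanged, which extends Corollary 1.

*Part (b).* Start from $I(x)$ with parameter $\delta$. For an action owned by a node at depth $j$, use

$$Q_e=P^{k-j+1}.$$

Each capability is required by at most $S$ actions. Every ring can therefore be padded to $b=S(k+1)\log_2P$ bits.

Replace experiment $(e,\pi)$ by experiments $(e,\pi,\beta)$ for $\beta\in[b]$. A wrong guess returns $\bot$. A correct guess returns the outcome bit of $e$, taken to be 0 for a build, and bit $\beta$ of the ring. The probe uses an all-zero ring.

Each experiment has at most five outcomes and depends on at most $2\log_2Q_e+3$ hidden bits. Observations are still conjunctions of constraints on single groups, so the posterior is tractable.

There are $SP^j$ actions at depth $j$, in addition to the probe. The number of experiments is thus

$$N=bP^{k+1}\big((k+1)S+1\big),\qquad\text{so}\qquad P^k\le N\le P^{k+2c+2}.$$

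In the Yes case, $b$ experiments simulate one action. By the first bound in (4), the cost is at most

$$3Sd^kb\le P^{2c+1+k\delta/2}\le P^{k\delta}\le N^\delta.$$

In the No case, consider a policy limited to $N^{1-\delta}$ experiments. Since $k\delta\ge4c+6$, this budget is at most $P^{k-1}$. Each experiment is a function of one password experiment, so Lemmas 4 and 5 apply.

At most $P^{k-1}$ leaves are paid. Forcing $e$ bypasses at most $Q_e/P$ leaves. By Lemma 5, the expected number of bypassed leaves is at most $4P^{k-2}$.

Outside the exceptional event of Lemma 4, reaching $G$ requires at least $P^k/2$ paid or bypassed leaves. It therefore requires at least $P^k/4$ bypassed leaves. By Markov's inequality, the success probability is at most

$$P^{k+2}2^{-n}+16/P^2\le\delta.\qquad∎$$

## References

- Alekhnovich, M., Buss, S., Moran, S., and Pitassi, T. (2001). Minimum propositional proof length is NP-hard to linearly approximate. *J. Symbolic Logic* 66.
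- Benaloh, J., and Leichter, J. (1988). Generalized secret sharing and monotone functions. *CRYPTO*.
- Ben-Sasson, E., Chiesa, A., and Spooner, N. (2016). Interactive oracle proofs. *TCC*.
- Canetti, R., Chen, Y., Holmgren, J., Lombardi, A., Rothblum, G., Rothblum, R., and Wichs, D. (2019). Fiat–Shamir: from practice to theory. *STOC*.
- Chlamtáč, E., Makarychev, Y., and Vakilian, A. (2023). Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment. arXiv:2302.00213.
- Condon, A., Feigenbaum, J., Lund, C., and Shor, P. (1997). Random debaters and the hardness of approximating stochastic functions. *SIAM J. Computing* 26.
- Dinur, I., and Safra, S. (2004). On the hardness of approximating label-cover. *Information Processing Letters* 89.
- Fiat, A., and Shamir, A. (1986). How to prove yourself: practical solutions to identification and signature problems. *CRYPTO*.
- Foster, A., Ivanova, D., Malik, I., and Rainforth, T. (2021). Deep adaptive design: amortizing sequential Bayesian experimental design. *ICML*.
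- Gan, K., Jia, S., and Li, A. (2021). Greedy approximation algorithms for active sequential hypothesis testing. arXiv:2103.04250.
- Golovin, D., and Krause, A. (2011). Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR* 42; section numbering as in arXiv:1003.3967.
- Gupta, A., Nagarajan, V., and Ravi, R. (2017). Approximation algorithms for optimal decision trees and adaptive TSP problems. *Mathematics of Operations Research* 42.
- Guruswami, V., Lin, B., Ren, X., and Zheng, X. (2026). On the approximability of parameterized Minimum Monotone Satisfying Assignment. arXiv:2607.06852.
- Guruswami, V., Umans, C., and Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *JACM* 56.
- Hassoon, A., and Dredze, M. (2026). Capability-gated planning: cost-to-goal discovery and the limits of myopic experiment selection. arXiv:2608.05085.
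- Karp, R., and Rabin, M. (1987). Efficient randomized pattern-matching algorithms. *IBM J. Research and Development* 31.
- Krause, A., and Guestrin, C. (2009). Optimal value of information in graphical models. *JAIR* 35.
- Lund, C., Fortnow, L., Karloff, H., and Nisan, N. (1992). Algebraic methods for interactive proof systems. *JACM* 39.
- Lusena, C., Goldsmith, J., and Mundhenk, M. (2001). Nonapproximability results for partially observable Markov decision processes. *JAIR* 14.
- Marx, D. (2013). Completely inapproximable monotone and antimonotone parameterized problems. *JCSS* 79; arXiv:1711.03886.
- Papadimitriou, C. (1985). Games against nature. *JCSS* 31.
- Papadimitriou, C., and Tsitsiklis, J. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research* 12.
- Shamir, A. (1992). IP = PSPACE. *JACM* 39.
- Siegel, A. (2004). On universal classes of extremely random constant-time hash functions. *SIAM J. Computing* 33.
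- Szyfelbein, M., and Dereniowski, D. (2026). Precedence-constrained decision trees and coverings. arXiv:2602.21312.
- Umans, C. (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*.
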